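# ON THE ACCURACY OF THE INNER SOLVES IN THE ALTERNATING PRECONDITIONER FOR GENERALIZED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study right-preconditioned GMRES with the symmetric/skew-symmetric splitting preconditioner when both inner solves are replaced by fixed linear approximations. The symmetric solve remains symmetric and has relative error $\delta_H$ in the energy norm. The skew-symmetric solve has relative residual $\delta_S$. The worst case is taken over all such approximations and over generalized saddle point matrices of all sizes whose symmetric part has norm at most $1$ and whose inverse has norm at most $\kappa$. For shifts $\kappa^{-1/2}\le\alpha\le1/2$ we determine, up to a constant factor, the number of steps needed for a residual reduction $\varepsilon\le1/\kappa$, provided that an explicit quantity $\tau_1(\alpha,\delta_H,\delta_S)$ is at most a fixed number below one. The threshold $\tau_1=1$ becomes sharp as $\alpha\to0$ with $\delta_S$ fixed: beyond it, GMRES can stagnate for arbitrarily many steps. With the best shift for the class, exact solves need order $\sqrt\kappa$ steps per digit. This becomes $\kappa^{\pi/(4\arccos\delta_S)}$ when only the skew-symmetric solve is inexact, with $\delta_S<1$ fixed. It becomes $\kappa$ when only the symmetric solve is inexact, with $0<\delta_H<\sqrt3/2$ fixed.

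**Key words.** saddle point problems, matrix splittings, inexact preconditioning, GMRES, lower bounds

**AMS subject classifications.** Primary, 65F10, 65F08; Secondary, 65N22, 30C85

## 1. Introduction.

This paper concerns real linear systems

$$\mathcal A\mathbf x=\mathbf f,\qquad \mathcal A=\begin{bmatrix}A&B^T\\-B&C\end{bmatrix},\tag{1.1}$$

such as those produced by discretizations of the Stokes and Oseen equations. Following Benzi and Golub [5], we call (1.1) a *generalized saddle point problem* when

- the symmetric part $H$ of $A$ is positive semidefinite;
- $B$ has full row rank and $\mathcal N(H)\cap\mathcal N(B)=\{0\}$;
- $C=C^T$ is positive semidefinite.

Let $\mathcal H$ and $\mathcal S$ be the symmetric and skew-symmetric parts of $\mathcal A$. The alternating, or HSS, preconditioner of [1, 5] is $(\alpha I+\mathcal H)(\alpha I+\mathcal S)$, with $\alpha>0$. In practice its two factors are inverted only approximately. Benzi and Golub remark that Krylov acceleration imposes no accuracy requirement on these inner solves. In their experiments, however, incomplete factorizations destroy the robustness of the method for small viscosity, and they ask whether any inexact solves can preserve it [5, sections 2 and 5.2].

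Several related analyses are available. Inexact solves in the stationary iteration for positive real matrices are treated in [1, 2], and the spectrum of the exactly preconditioned matrix in [4, 16]. Zhang and White [18] prove a worst-case lower bound of order $\sqrt\kappa$ for GMRES with the related ADMM splitting and exact solves. Chen and Greif [7] obtain dimension-independent bounds for block preconditioners, including inexact ones, when the field of values contains the origin, but they need a small skew-symmetric part. Güttel and Nyman [9, 10] allow the preconditioner to vary between steps, which we do not. They require either that it approximate the coefficient matrix itself, or that it approximate a reference preconditioner whose preconditioned field of values excludes the origin. In the second case the admissible error is smaller than the relative distance of that field of values from the origin.

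We give matching upper and lower bounds that need none of these hypotheses. Assume $\|\mathcal H\|\le1$ and $\|\mathcal A^{-1}\|\le\kappa$. Two explicit numbers $\tau_0,\tau_1$, defined in (2.3), combine the shift with the two inner tolerances. If $\kappa^{-1/2}\le\alpha\le1/2$, $\tau_1\le\bar\tau<1$, and $\varepsilon\le1/\kappa$, then the worst-case number of GMRES steps is

$$\alpha^{-\gamma(\tau_1)}(\alpha^2\kappa)^{\gamma(\tau_0)}\log\frac1\varepsilon,\qquad \gamma(\tau):=\frac{\pi}{2\arccos\tau},\tag{1.2}$$

up to factors depending only on $\bar\tau$.

The size of $\mathcal S$ does not enter (1.2). For suitably scaled Oseen problems with $C=O$, fixed inner tolerances therefore give outer iteration counts bounded independently of the viscosity. On the other hand, inexactness changes the power of $\kappa$, and the symmetric solve, usually regarded as the easy one, is the more sensitive. The worst-case order $\sqrt\kappa$ of the exact method is retained if and only if $\delta_S=O(1/\log\kappa)$ and $\delta_H=O(\kappa^{-1/4}/\log\kappa)$.

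Some of the underlying ideas are known. Braess and Peisker [6] observed, for the biharmonic equation, that spectral equivalence need not survive multiplication of preconditioners. Following angles through a product of operators is the principle of scaled relative graphs [15], and conformal mapping is a standard source of GMRES bounds [3].

Section 2 describes the inexact preconditioner. The upper bound is proved in section 3 and the lower bounds in section 4. Section 5 contains consequences and an example with an incomplete Cholesky factorization. Section 6 lists what remains open.

## 2. The inexact alternating preconditioner.

Norms without a subscript are Euclidean, vectors may be complex, and arithmetic is exact. We assume that

$$\|\mathcal H\|\le1,\qquad\|\mathcal A^{-1}\|\le\kappa,\qquad\kappa\ge4.\tag{2.1}$$

Put $D=\alpha I+\mathcal H$. The inner solves are real matrices $P_H=P_H^T$ and $P_S$ such that

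$$\sigma(P_HD)\subset[1-\delta_H,1+\delta_H],\qquad\|I-(\alpha I+\mathcal S)P_S\|\le\delta_S,\tag{2.2}$$

where $\delta_H,\delta_S\in[0,1)$. The first condition is the usual measure of quality for an incomplete Cholesky factorization or a symmetric multigrid cycle.

Apply full GMRES to $\mathcal AP_SP_H$ with a zero initial guess, and let $\mathbf r_k$ be the $k$th residual. Define $\rho_k$ as the supremum of $\|\mathbf r_k\|/\|\mathbf f\|$ over all generalized saddle point problems satisfying (2.1), of any order, and all inner solves satisfying (2.2). Let $k(\varepsilon)$ be the least $k$ with $\rho_k\le\varepsilon$, or $\infty$ if there is none. Both quantities are nondecreasing in $\delta_H$ and $\delta_S$.

Set

$$\chi=\sqrt{1+1/\alpha},\quad s=\frac{\chi-\chi^{-1}}2,\quad\hat s=\frac{\chi+\chi^{-1}}2,\quad t=\frac{\delta_H}{\sqrt{1-\delta_H^2}},\quad\varphi=\arcsin\delta_S,$$

and

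$$\tau_0=\delta_S\sqrt{1+\chi^2t^2},\qquad\tau_1=\delta_S\sqrt{1+t^2}+st\cos\varphi.\tag{2.3}$$

We also write $\gamma_j=\gamma(\tau_j)$ and

$$\ell_0=\frac1{\alpha\kappa},\qquad\ell_1=\max\{\alpha,\ell_0\},\qquad Q=\ell_1^{-\gamma_1}(\ell_1/\ell_0)^{\gamma_0}.$$

For $\alpha\ge\kappa^{-1/2}$, the number $Q$ is the coefficient of the logarithm in (1.2). Unless stated otherwise, $K,K_1,\dots$ and the constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on a fixed $\bar\tau<1$. If $\alpha\le1/2$, then $s\ge\chi/3$, so $\tau_1\le\bar\tau$ implies

$$\delta_S\le\bar\tau,\qquad\chi t\le3/\cos\varphi\lesssim1.\tag{2.4}$$

The matrix $2\alpha\mathcal AP_SP_H$ is similar to

$$X=2\alpha P_H\mathcal AP_S=N_HWN_S,\qquad N_H=P_HD,\quad N_S=(\alpha I+\mathcal S)P_S,$$

where $W=2\alpha D^{-1}\mathcal A(\alpha I+\mathcal S)^{-1}$. As in [1, 5], $W=I-RU$, where $R=(\alpha I-\mathcal H)D^{-1}$ is a contraction and $U=(\alpha I-\mathcal S)(\alpha I+\mathcal S)^{-1}$ is unitary.

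LEMMA 2.1. *Assume* (2.1) *and $\kappa^{-1/2}\le\alpha\le1/2$. Then*

(i) *$\Re(y^*Wy)\ge\frac\alpha4\,y^*\mathcal Hy$ for all $y$.*

(ii) *$\|W^{-1}\|\le3\alpha\kappa$.*

*Proof.* For (i), let $u=Wy$ and $q=Uy$, so that $y=u+Rq$. Since $I-R^2=4\alpha\mathcal HD^{-2}\succeq\alpha\mathcal H$ and $R$ commutes with $\mathcal H$,

$$2\Re(y^*u)=\|u\|^2+q^*(I-R^2)q\ge\tfrac\alpha2\big(\|u\|+\|\mathcal H^{1/2}q\|\big)^2\ge\tfrac\alpha2\|\mathcal H^{1/2}y\|^2.$$

For (ii), note that $\mathcal Ax=f$ implies $\|\mathcal Hx\|^2\le x^*\mathcal Hx=\Re(x^*f)$. This gives $\|\mathcal H\mathcal A^{-1}\|\le\sqrt\kappa$. Taking $f$ in the range of $\mathcal H$ gives $\|\mathcal H\mathcal A^{-1}\mathcal H\|\le1$. The same argument for $\mathcal A^T$ gives $\|\mathcal A^{-1}\mathcal H\|\le\sqrt\kappa$. Hence

$$2\alpha W^{-1}=D+(\alpha I-\mathcal H)\mathcal A^{-1}(\alpha I+\mathcal H)$$

has norm at most $\frac32+(1+\alpha\sqrt\kappa)^2\le6\alpha^2\kappa$. □

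The next lemma describes the effect of an inexact symmetric solve on one vector. It is a form of the cone description of Knyazev and Lashuk [13].

LEMMA 2.2. *Let $D$ be Hermitian positive definite and $v\ne0$. Call a Hermitian matrix $P$ admissible if $\sigma(PD)\subset[1-\delta_H,1+\delta_H]$, and consider vectors $e$ with*

$$v^*De=0,\qquad\|e\|_D\le t\|v\|_D.\tag{2.5}$$

(i) *If $P$ is admissible and $PDu=v$, then $u=\lambda(v+e)$ with $0<\lambda\le(1-\delta_H)^{-1}$ and $e$ as in* (2.5).

(ii) *For every $e$ as in* (2.5), *some admissible $P$ satisfies $PD(v+e)=v$.*

(iii) *The maximum of $\Re(y^*e)$ subject to* (2.5) *is $t\|v\|\,\Delta(y,v/\|v\|)$, where*

$$\Delta(y,w)^2=(y^*D^{-1}y)(w^*Dw)-|y^*w|^2.$$

*Proof.* We work in the $D$-inner product, in which $PD$ is self-adjoint. In (i), the coefficient $\lambda$ of the projection of $u$ on $v$ is a Rayleigh quotient of $(PD)^{-1}$. Moreover,

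$$\lambda\|e\|_D\le\|u-v\|_D\le\delta_H\|u\|_D=\delta_H\lambda\big(\|v\|_D^2+\|e\|_D^2\big)^{1/2},$$

which gives (2.5).

In (ii), take $P=D^{-1}$ if $e=0$. Otherwise put $u=v+e$ and $\delta=\|e\|_D/\|u\|_D\le\delta_H$. The vectors $u$ and $-e/\delta$ have equal norms and a real inner product, so a self-adjoint reflection $J$ maps the first to the second. Take $P=(I+\delta J)D^{-1}$.

For (iii), write $y^*e=(D^{-1}y)^*De$ and project $D^{-1}y$ on the orthogonal complement of $v$. □

We need sharp bounds for $\Delta$. The first is a variant of the Kantorovich and Wielandt inequalities [11, section 7.4]. Put $\Delta_0(b)=\chi b$ and $\Delta_1(b)=s+\hat sb$.

LEMMA 2.3. *For unit vectors $y,w$, let $b=(1-|y^*w|^2)^{1/2}$.*

(i) *If $D=\alpha I+\mathcal H$, then $\Delta(y,w)\le\Delta_1(b)$ and $\Delta(y,w)\le\Delta_0(b)+\chi\|\mathcal H^{1/2}y\|$.*

(ii) *Let $D$ be a positive multiple of $\operatorname{diag}(1,\chi^2)$, let $|\zeta|\le1$, and let $j\in\{0,1\}$. There are unit vectors $y,w\in\mathbb C^2$ with $y^*w=\zeta$ and $\Delta(y,w)=\Delta_j(b)$. For $j=0$ one can take $y=(1,0)^T$.*

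*Proof.* Scaling $D$ does not change $\Delta$, so for the first bound we may assume $\sigma(D)\subset[\chi^{-1},\chi]=[\hat s-s,\hat s+s]$. Then $D^{-1}\preceq2\hat sI-D$. The nonzero eigenvalues of $ww^*-yy^*$, if any, are $\pm b$. By the arithmetic-geometric mean inequality,

$$\sqrt{(y^*D^{-1}y)(w^*Dw)}\le\hat s+\tfrac12\operatorname{tr}\big[(D-\hat sI)(ww^*-yy^*)\big]\le\hat s+sb.$$

Now use $(\hat s+sb)^2-(1-b^2)=(s+\hat sb)^2$.

For the second bound, let $\eta=\|\mathcal H^{1/2}y\|$. Then $y^*D^{-1}y\le1/\alpha$ and $w^*Dw\le\alpha+(b+\eta)^2$, so $\Delta^2\le b^2+(b+\eta)^2/\alpha\le\chi^2(b+\eta)^2$.

In (ii), take $w=(\zeta,b)^T$ if $j=0$. If $j=1$, start with any pair satisfying $y^*w=\zeta$. Write $ww^*-yy^*=bJ$, where $J$ is Hermitian with eigenvalues $\pm1$; if $b=0$, choose such a $J$ with $y^*Jy=0$. The matrix $\hat sI+sJ$ has inverse $\hat sI-sJ$, and both quadratic forms above equal $\hat s+sb$. A unitary change of basis makes this matrix diagonal. □

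These bounds enter through two functions of $\xi\in[-1,1]$:

$$E_j(\xi)=\xi\cos\varphi-\max\Big\{a\sqrt{1-\xi^2}+t\Delta_j(b):\ a,b\ge0,\ a^2+b^2=\delta_S^2\Big\}.\tag{2.6}$$

Explicitly,

$$E_0(\xi)=\xi\cos\varphi-\delta_S\sqrt{1-\xi^2+\chi^2t^2},\qquad E_1(\xi)=\xi\cos\varphi-st-\delta_S\sqrt{1-\xi^2+\hat s^2t^2}.$$

Both are convex, and $E_j(-1)\le-\cos\varphi$.

LEMMA 2.4. *If $\tau_1\le1$, then $\tau_0\le\tau_1$, $E_j(\tau_j)=0$, and*

$$\frac{E_j(\xi)}{\xi-\tau_j}\ge\frac{\cos\varphi}2\qquad(\xi\ne\tau_j,\ j=0,1).$$

*Proof.* Let $\psi=\sqrt{1+t^2}\cos\varphi-st\sin\varphi$. Then

$$\tau_1^2+\psi^2=1+\hat s^2t^2,\qquad\tau_1\sin\varphi+\psi\cos\varphi=\sqrt{1+t^2},\qquad\tau_1\cos\varphi-\psi\sin\varphi=st.$$

The second identity shows that $\psi>0$, and the other two give $E_1(\tau_1)=0$. Since $\Delta_0\le\Delta_1$ on $[0,1]$, we have $E_0(\tau_1)\ge0$, which after squaring reads $\tau_1\ge\tau_0$. Substitution gives $E_0(\tau_0)=0$. By convexity, the difference quotient is smallest at $\xi=-1$. □

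## 3. Analysis of the preconditioned iteration.

Both the upper and the lower bounds use sets of the form

$$\Omega=\{re^{i\theta}:\ r_-\le r\le r_+,\ |\theta|\le\pi-\vartheta(r)\},\tag{3.1}$$

where $0<r_-<r_+$ and $\vartheta$ is continuous with values in $(0,\pi)$. The complement $G$ of $\Omega$ in the Riemann sphere is simply connected and contains $0$, $\infty$, and the negative real axis. Let $g$ be its Green function with pole at $\infty$. Let $\Pi_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$.

LEMMA 3.1. (i) *If a matrix $X$ has no eigenvalue in $G$ and $\|X(X-zI)^{-1}\|\le\Lambda$ there, then $\min_{p\in\Pi_k}\|p(X)f\|\le\Lambda e^{-kg(0)}\|f\|$ for all $f$.*

(ii) *Every $p\in\Pi_k$ satisfies $\max_\Omega|p|\ge e^{-kg(0)}$.*

(iii) *If $r_+\ge4r_-$, then, with an absolute constant $K$,*

$$g(0)\le K\exp\Big(-\int_{r_-}^{r_+/2}\frac{\pi\,dr}{2r\vartheta(r)}\Big).$$

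*Proof.* In (i), the minimal residual $\mathbf r$ is orthogonal to $Xf,\dots,X^kf$. The function $\Phi(z)=\mathbf r^*X(X-zI)^{-1}f$ is analytic in $G$, is bounded by $\Lambda\|\mathbf r\|\|f\|$, and is $O(z^{-k-1})$ at infinity. Also $\Phi(0)=\|\mathbf r\|^2$. Apply the maximum principle to $\log|\Phi|+kg$.

Part (ii) is the Bernstein–Walsh inequality [14, Theorem 5.5.7].

For (iii) we use the Carleman–Tsuji estimate [17, Theorem III.67]. Each circle $|z|=r$ with $r_-\le r\le r_+$ meets $G$ in a proper arc of angle $2\vartheta(r)$. The estimate then says that, in $G\cap\{|z|<r_+\}$, the harmonic measure at $0$ of the arc on $|z|=r_+$ is at most an absolute constant times the displayed exponential. On that arc $g$ is bounded by an absolute constant, because $\Omega\supset[r_+/4,r_+]$. On the rest of the boundary $g=0$. □

THEOREM 3.2. *If $\kappa^{-1/2}\le\alpha\le1/2$ and $\tau_1\le\bar\tau<1$, then $\rho_k\le K\kappa\exp(-k/(KQ))$ for all $k$.*

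*Proof.* We locate the approximate eigenvalues of $X$, deduce a resolvent bound, and then estimate $g(0)$.

Let $z=re^{i\theta}\ne0$ with $\xi=-\cos\theta\ge0$. Suppose that a unit vector $w$ satisfies $\|Xw-zw\|\le\omega\|Xw\|$ with $\omega\le1/2$. We claim that

$$\xi\le\min\{\tau_1,\ \tau_0+K_1r/\alpha\}+K_1\omega.\tag{3.2}$$

Let $\tilde w$ be the positive multiple of $w$ for which $y=N_S\tilde w$ is a unit vector. Put

$$u=Wy,\qquad v=N_Hu=X\tilde w,\qquad\hat v=v/\|v\|,\qquad\eta=\|\mathcal H^{1/2}y\|.$$

Then $\|v\|\le2r\|\tilde w\|\lesssim r$ and $\|\hat v-e^{i\theta}w\|\le2\omega$. Lemmas 2.1(i) and 2.2 give

$$\tfrac\alpha4\eta^2\le\Re(y^*u)\le\lambda\|v\|\big[\Re(y^*\hat v)+t\Delta(y,\hat v)\big],\qquad\lambda\lesssim1.\tag{3.3}$$

From $\|y-\tilde w\|\le\delta_S\|\tilde w\|$ we get $\Re(y^*w)\ge\cos\varphi$. Hence $a=|\Im(y^*w)|$ and $b=\|(I-yy^*)w\|$ satisfy $a^2+b^2\le\delta_S^2$, and

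$$\Re(y^*\hat v)\le-\xi\cos\varphi+a\sqrt{1-\xi^2}+2\omega,\qquad\|(I-yy^*)\hat v\|\le b+2\omega.$$

Insert these inequalities and Lemma 2.3(i) into (3.3). By (2.6),

$$E_1(\xi)\le2(1+\chi t)\omega,\qquad E_0(\xi)\le2(1+\chi t)\omega+\chi t\eta-\frac{\alpha\eta^2}{Kr}.$$

By (2.4), the maximum over $\eta$ of the last two terms is $O(r/\alpha)$. Lemma 2.4 now yields (3.2).

We turn to the resolvent. Since $D$ has condition number at most $\chi^2$, we have $\|N_H^{\pm1}-I\|\le\chi\delta_H/(1-\delta_H)\lesssim1$. Together with Lemma 2.1(ii), this gives $\|X\|\lesssim1$ and $\|X^{-1}\|\lesssim1/\ell_0$. Choose $r_-\asymp\ell_0$ and $r_+\asymp1$ with

$$r_-\le\min\{\ell_0,\ 1/(2\|X^{-1}\|)\},\qquad r_+\ge\max\{1,\ 2\|X\|\}.$$

Let $\mu=(1-\bar\tau)\ell_0$, which is at most $(1-\bar\tau)/2$, and define $\Omega$ by

$$\cos\vartheta(r)=\min\{\tau_1,\ \tau_0+K_1r/\alpha\}+\mu.$$

For $|z|\notin[r_-,r_+]$, a Neumann series gives $\|X(X-zI)^{-1}\|\le2$. At the other points of $G$, (3.2) shows that $\|Xw-zw\|\ge\min\{1/2,\mu/K_1\}\|Xw\|$ for all $w$. Thus Lemma 3.1(i) applies with $\Lambda\lesssim\alpha\kappa$. The matrix $P_H$, which transforms $X$ into the right-preconditioned matrix, has condition number $O(1/\alpha)$. Therefore

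$$\|\mathbf r_k\|\lesssim\kappa e^{-kg(0)}\|\mathbf f\|.$$

It remains to show that $g(0)\gtrsim1/Q$. Let $L$ be the distance from $0$ to $\infty$ in the hyperbolic metric of $G$, of curvature $-1$. Then $e^{-g(0)}=\tanh(L/2)$, so $g(0)\ge2e^{-L}$. We bound $L$ by the length of the negative real axis, using the fact that a subdomain has a larger hyperbolic density. Put $\vartheta_j=\arccos(\tau_j+\mu)$, $\gamma_j'=\pi/(2\vartheta_j)$, and $\zeta=-z$.

The sector $|\arg\zeta|<\vartheta_1$ lies in $G$, and $\zeta^{\gamma_1'}$ maps it onto the right half-plane. So the density at $-r$ is at most $\gamma_1'/r$.

Near the origin we use a wider lens. We have $\vartheta(r)\ge\vartheta_0-K_2r/\alpha$ for some $K_2\ge1$. Let $d=\alpha\sin(\vartheta_0/2)/K_2$, and consider the lens $|\arg(\zeta/(d-\zeta))|<\vartheta_0$. For $\zeta$ in this lens, the triangle with vertices $0,d,\zeta$ has angles $\theta_1$ at $0$ and $\theta_2$ at $d$ with $\theta_1+\theta_2<\vartheta_0$. If $\theta_1\ge\vartheta_0/2$, the law of sines gives $K_2|\zeta|/\alpha\le\theta_2$. Otherwise, $|\zeta|\le d$ gives $K_2|\zeta|/\alpha\le\vartheta_0/2$. In both cases $\theta_1<\vartheta_0-K_2|\zeta|/\alpha$, so $-\zeta\in G$. The map $(\zeta/(d-\zeta))^{\gamma_0'}$ shows that the density at $-r$ is at most $\gamma_0'(1/r+1/(d-r))$ for $r<d$.

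The parts of the axis with $r<r_-/2$ and $r>2r_+$ each have length at most $\log3$, by comparison with disks. Use the lens bound on $[\ell_0,d/2]$, if this interval is nonempty, and the sector bound elsewhere. Since $d\asymp\alpha$,

$$L\le\gamma_0'\log(\alpha/\ell_0)+\gamma_1'\log(1/\alpha)+O(1).$$

Finally, $\gamma_j'-\gamma_j\lesssim\ell_0$ and $\ell_0\log(1/\ell_0)\le1$. Hence $L\le\log Q+O(1)$. □

## 4. Lower bounds.

The examples are assembled from small complex blocks. Call $z\in\mathbb C$ *attainable* if it is an eigenvalue of $2\alpha P_H(H+S)P_S$ for some complex matrices satisfying

$$\kappa^{-1}I\preceq H=H^*\preceq I,\qquad S=-S^*,\qquad P_H=P_H^*,$$

and (2.2) with $H,S$ in place of $\mathcal H,\mathcal S$. We use the notation $D,R,U,W$ for such blocks as well. The set $\Sigma$ of attainable points is infinite, since it contains $2h/(\alpha+h)$ for $\kappa^{-1}\le h\le1$.

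The following reduction uses the minimax argument of Greenbaum and Gurvits [8] and Joubert [12].

LEMMA 4.1. *We have $\rho_k\ge\inf_{p\in\Pi_k}\sup_\Sigma|p|$. This remains true if $\rho_k$ is restricted to problems with $A$ positive real and $C=O$.*

*Proof.* Let $c\ge0$ be smaller than the infimum. The closed sets $\{p\in\Pi_k:|p(z)|\le c\}$, $z\in\Sigma$, have empty intersection, and any $k+1$ of them have compact intersection. So there are finitely many $z_i\in\Sigma$ with $\max_i|p(z_i)|>c$ for all $p\in\Pi_k$. By the minimax theorem, there are weights $\omega_i\ge0$ of sum one such that $\sum_i\omega_i|p(z_i)|^2\ge c^2$ on $\Pi_k$.

For each $i$, take a block attaining $z_i$ and a corresponding unit eigenvector $f_i$ of $2\alpha(H+S)P_SP_H$. Form the direct sum of the blocks, with right-hand side $\bigoplus_i\sqrt{\omega_i}f_i$. This vector has norm one, and the $k$th residual has norm at least $c$.

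Separating real and imaginary parts gives a real system with the same properties. Its matrix $A_0$ has symmetric part between $\kappa^{-1}I$ and $I$, so $\|A_0^{-1}\|\le\kappa$. Set

$$\mathcal A=A_0\oplus\begin{bmatrix}1&2\\-2&0\end{bmatrix},$$

with exact solves and zero right-hand side in the last block. This is a problem (1.1) satisfying (2.1). □

In particular, if $\Sigma$ contains a circle centered at the origin, take $k+1$ equally spaced points on it, with equal weights. Every $p\in\Pi_k$ has mean one over these points. The construction then gives a problem with $\|\mathbf r_k\|=\|\mathbf f\|$.

LEMMA 4.2. *Let $H$ be Hermitian positive definite with $\alpha$ as an eigenvalue. Let $y,u$ lie in an invariant subspace of $H$ on which $R$ is invertible, and assume $\|R^{-1}(y-u)\|<\|y\|$. Then $Wy=u$ for some skew-Hermitian $S$.*

*Proof.* The null vectors of $R$ are orthogonal to the subspace. Add one of them to $R^{-1}(y-u)$ to obtain $q$ with $\|q\|=\|y\|$ and $Rq=y-u$. Then $y+q\ne0$ and $\Re((y+q)^*(y-q))=0$. Hence some skew-Hermitian $S$ satisfies $S(y+q)=\alpha(y-q)$. This means $Uy=q$, and so $Wy=y-Rq=u$. □

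The next lemma shows that the inequalities used in section 3 can be nearly attained at the same time.

LEMMA 4.3. *Let $2/\kappa\le\alpha\le1/2$, $0<r\le1$, and $j\in\{0,1\}$. The point $z=re^{i\theta}$ is attainable by a block of order three if*

$$-E_j(-\cos\theta)\ge\frac{8(1+\chi t)^2}{\cos\varphi}\Big(r+\frac{\ell_j}r\Big).\tag{4.1}$$

*Proof.* Take $H=\operatorname{diag}(\kappa^{-1},1,\alpha)$. We choose all vectors in the first two coordinates, where $D$ has condition number $\chi'^2=\chi^2/(1+\ell_0)$. Both $s$ and $\hat s$ increase with $\chi$, and their sum is $\chi$. Replacing $\chi$ by $\chi'$ therefore lowers $\Delta_j(b)$ by at most $\chi-\chi'\le\chi\ell_0/2$.

Let $\xi=-\cos\theta$, and let $a,b$ attain the maximum in (2.6). Choose the sign in $\zeta=\cos\varphi\pm ia$ so that

$$\Re(e^{i\theta}\zeta)=-\xi\cos\varphi+a\sqrt{1-\xi^2}.$$

Take $y,w$ from Lemma 2.3(ii), applied with $\chi'$. Put $\tilde w=w/\cos\varphi$ and $v=z\tilde w$. Let $u=v+e$, where $e$ attains the maximum in Lemma 2.2(iii). Then

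$$\|v\|=\frac r{\cos\varphi},\qquad\|u\|\le(1+\chi t)\|v\|,\qquad\Re(y^*u)\ge\|v\|\big(-E_j(\xi)-\tfrac12\chi t\ell_0\big).$$

Since $\ell_0\le\ell_j/r$, condition (4.1) implies

$$2\Re(y^*u)\ge9\|u\|^2+16\ell_j.\tag{4.2}$$

On the first two coordinates,

$$R^{-1}=\operatorname{diag}\Big(\frac{1+\ell_0}{1-\ell_0},\ -\frac{1+\alpha}{1-\alpha}\Big),$$

and $((1+\ell)/(1-\ell))^2\le1+16\ell\le9$ for $0\le\ell\le1/2$. Recall that $y$ is the first coordinate vector when $j=0$. For either value of $j$, (4.2) therefore gives

$$\|R^{-1}(y-u)\|^2\le(1+16\ell_j)\big(1-2\Re(y^*u)+9\|u\|^2\big)<1.$$

Lemma 4.2 supplies $S$ with $Wy=u$, and Lemma 2.2(ii) supplies $P_H$ with $N_Hu=v$. Finally, $\|y-\tilde w\|=\tan\varphi=\delta_S\|\tilde w\|$. Thus

$$P_S=(\alpha I+S)^{-1}\Big(I+\frac{(y-\tilde w)\tilde w^*}{\|\tilde w\|^2}\Big)$$

satisfies (2.2), and $N_S\tilde w=y$. We conclude that $N_HWN_S\tilde w=z\tilde w$. □

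THEOREM 4.4. *If $2/\kappa\le\alpha\le1/2$ and $\tau_1\le\bar\tau<1$, then $\rho_k\ge\exp(-Kk/Q)$ for all $k$. If in addition $\alpha\ge\kappa^{-1/2}$ and $0<\varepsilon\le1/\kappa$, then*

$$k(\varepsilon)\asymp\alpha^{-\gamma(\tau_1)}(\alpha^2\kappa)^{\gamma(\tau_0)}\log(1/\varepsilon).$$

*Proof.* By (2.4) and Lemmas 2.4 and 4.3, there is $K_3\ge1$ such that $re^{i\theta}$ is attainable whenever $0<r\le1$ and

$$-\cos\theta\le T(r):=\max_{j=0,1}\{\tau_j-K_3(r+\ell_j/r)\}.$$

Put $r_-=4K_3\ell_0$ and $r_+=1/(4K_3)$.

If $r_+<4r_-$, then $Q\lesssim1$. The interval $[1,4/3]$ is attainable with scalars $h\in[\alpha,2\alpha]$. The Bernstein–Walsh inequality for this interval and Lemma 4.1 give the lower bound.

Otherwise, $-1/2\le T\le\bar\tau$ on $[r_-,r_+]$, and $\Sigma$ contains the set (3.1) with $\vartheta=\arccos T$. The function $\gamma$ is increasing and Lipschitz on $[-1/2,\bar\tau]$, so

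$$\frac\pi{2\vartheta(r)}=\gamma(T(r))\ge\gamma_j-K(r+\ell_j/r),\qquad j=0,1.$$

Use $j=0$ for $r\le\ell_1$ and $j=1$ for $r\ge\ell_1$. The error terms have bounded integrals with respect to $dr/r$. The set $[\ell_0,1]\setminus[r_-,r_+/2]$ also has bounded measure with respect to $dr/r$. The integral in Lemma 3.1(iii) is therefore at least $\log Q-O(1)$, and $g(0)\lesssim1/Q$. Lemmas 3.1(ii) and 4.1 give the lower bound.

The last assertion follows by combining this bound with Theorem 3.2. □

The restriction $\tau_1<1$ cannot be relaxed when the shift is small.

THEOREM 4.5. *In each of the following cases, for every $k$ there are a problem of order $6k+8$ and inner solves, satisfying* (2.1) *and* (2.2), *with $\|\mathbf r_k\|=\|\mathbf f\|$.*

(i) *$\tau_1\ge\tau_*>1$ and $\max\{\alpha,1/(\alpha\kappa)\}\le\alpha_0$, where $\alpha_0>0$ depends only on $\tau_*$ and $\delta_S$.*

(ii) *$\alpha\le1/2$, $\tau_0>1$, and $\kappa$ is sufficiently large in terms of $\alpha,\delta_H,\delta_S$.*

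*Proof.* In case (i), decrease $\delta_H$ until $\tau_1=\tau_*$. As $\alpha\to0$, we then have $t\to0$, while $st$ and $\hat st$ both tend to $(\tau_*-\sin\varphi)/\cos\varphi$. Hence $\chi t$ stays bounded and

$$E_1(1)=\cos\varphi-t(s+\hat s\sin\varphi)\ \longrightarrow\ -\frac{(\tau_*-1)(1+\sin\varphi)}{\cos\varphi}<0.$$

By convexity, $E_1$ is bounded above on $[-1,1]$ by a negative constant for all small $\alpha$. If $\alpha_0$ is small enough, (4.1) holds with $j=1$ and $r=\sqrt{\ell_1}$ for every $\theta$.

In case (ii), $\tau_0>1$ is equivalent to $E_0(1)<0$. The same argument applies with $j=0$ and $r=\sqrt{\ell_0}$.

In both cases a whole circle is attainable, and the observation after Lemma 4.1 applies. □

To compare different shifts, we also need a bound valid for every $\alpha$.

THEOREM 4.6. *Let $\alpha>0$, $\delta_S\le\bar\tau<1$, and $M=\max\{\alpha\kappa,1/\alpha\}$. Then $\rho_k\ge\exp(-KkM^{-\gamma(\delta_S)})$ for all $k$ and all $\delta_H$.*

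*Proof.* Note that $M\ge\sqrt\kappa\ge2$. Use scalar blocks with an exact symmetric solve, and choose $H\in\{1/\kappa,1\}$ so that $|R|=(M-1)/(M+1)$. As $S$ runs over the imaginary axis, $W$ runs over the circle $|W-1|=|R|$ with one point removed. Every $N_S=e^{i\varphi'}\cos\varphi$ with $|\varphi'|\le\varphi$ satisfies (2.2). By the maximum principle, every polynomial satisfies $|p|\le\sup_\Sigma|p|$ on each disk $N_S\{z:|z-1|\le|R|\}$.

If $M<64$, the disk $|z-1|\le1/3$ and the Bernstein–Walsh inequality suffice. Let $M\ge64$. Since $1-R^2\le4/M$, the disk $|z-1|\le|R|$ contains $re^{i\theta}$ whenever $\cos\theta\ge r/2+2/(Mr)$. The union of the rotated disks thus contains $(\cos\varphi)\Omega$, where

$$r_-=\frac8M,\qquad r_+=\frac12,\qquad\vartheta(r)=\frac\pi2-\varphi+\arcsin\Big(\frac r2+\frac2{Mr}\Big).$$

Dilation does not change $g(0)$. Since $\pi/(2\vartheta(r))\ge\gamma(\delta_S)-K(r+1/(Mr))$, Lemma 3.1(iii) gives $g(0)\lesssim M^{-\gamma(\delta_S)}$. Apply Lemmas 3.1(ii) and 4.1. □

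REMARK 4.1. *The lower bounds also hold for restarted GMRES and for any other polynomial acceleration. They hold for the preconditioned residual under left preconditioning as well: in Lemma* 4.1, *build the preconditioned right-hand side from eigenvectors of $P_SP_H(H+S)$.*

## 5. Consequences and examples.

### 5.1. The best shift.

Let $k_{\rm opt}(\varepsilon)$ be the minimum of $k(\varepsilon)$ over all $\alpha>0$. The shift may thus depend on $\kappa$, $\varepsilon$, and the tolerances, but not on the individual problem.

COROLLARY 5.1. *Let $\kappa\to\infty$ and $0<\varepsilon\le1/\kappa$. In* (i) *and* (ii) *the constants depend on the fixed tolerance.*

(i) *If $\delta_H=0$ and $\delta_S\in[0,1)$ is fixed, then $k_{\rm opt}(\varepsilon)\asymp\kappa^{\pi/(4\arccos\delta_S)}\log(1/\varepsilon)$.*

(ii) *If $\delta_S=0$ and $\delta_H\in(0,\sqrt3/2)$ is fixed, then $k_{\rm opt}(\varepsilon)\asymp\kappa\log(1/\varepsilon)$.*

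(iii) *For tolerances depending on $\kappa$, we have $k_{\rm opt}(\varepsilon)=O(\sqrt\kappa\log(1/\varepsilon))$ if and only if*

$$\delta_S=O(1/\log\kappa)\quad\text{and}\quad\delta_H=O(\kappa^{-1/4}/\log\kappa).\tag{5.1}$$

*Proof.* For (i), use Theorem 3.2 with $\alpha=\kappa^{-1/2}$, and Theorem 4.6 with $M\ge\sqrt\kappa$.

In (ii), the shift $\alpha=1/2$ gives $\tau_0=0$ and $\tau_1=t/\sqrt3<1$, so $Q\asymp\kappa$. For the lower bound, note that $\tau_1=st\to\infty$ as $\alpha\to0$. By Theorem 4.5(i), there is $\alpha_0>0$ such that $k(\varepsilon)=\infty$ when $\max\{\alpha,1/(\alpha\kappa)\}\le\alpha_0$. Every other shift has $M>\alpha_0\kappa$, and Theorem 4.6 applies.

For (iii), observe that when $\alpha\asymp\kappa^{-1/2}$ we have $s\asymp\kappa^{1/4}$, so (5.1) is equivalent to $\tau_1=O(1/\log\kappa)$. Sufficiency follows from Theorem 3.2 with $\alpha=\kappa^{-1/2}$.

Conversely, suppose that $k_{\rm opt}$ has the stated order. Theorem 4.6 for exact solves forces $\alpha\asymp\kappa^{-1/2}$. Decrease the tolerances, if necessary, so that $\tau_1$ is replaced by $\tau=\min\{\tau_1,1/2\}$. Theorem 4.4 then gives $\kappa^{\gamma(\tau)/2}=O(\sqrt\kappa)$. Since $\gamma(\tau)\ge1+2\tau/\pi$, we obtain $\tau_1=O(1/\log\kappa)$. □

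For example, $\delta_S=1/2$ in (i) gives the power $\kappa^{3/4}$. To interpret (ii), note that $P_H=I$ satisfies (2.2) with $\alpha=\delta_H=1/2$. A symmetric solve with any small fixed energy-norm tolerance therefore has the same worst-case order as omitting that solve altogether.

### 5.2. Oseen problems.

Let $C=O$ and $A=\nu H_0+S_0$, where $\nu>0$, $S_0$ is skew-symmetric, and $H_0$ is symmetric with $\kappa_0^{-1}I\preceq H_0\preceq I$. Apply a symmetric diagonal scaling that turns $A$ into $H_0+S_0/\nu$ and multiplies $B$ by a scalar so large that, after scaling, $\sigma_{\min}(B)\ge\|A\|$. This differs from the particular scaling used in [5], notably in the pressure block.

COROLLARY 5.2. *The scaled system satisfies* (2.1) *with $\kappa=4\kappa_0$. If $\kappa^{-1/2}\le\alpha\le1/2$ and $\tau_1\le\bar\tau<1$, its GMRES residuals obey the bound of Theorem* 3.2 *uniformly in $\nu$ and $S_0$.*

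*Proof.* Let $\mathcal A\mathbf x=\mathbf f$, with $\mathbf x=(x_1,x_2)$. The symmetric part gives $\|x_1\|^2\le\kappa_0\|\mathbf x\|\|\mathbf f\|$. The first block row, together with $\sigma_{\min}(B)\ge\|A\|\ge1/\kappa_0$, gives $\|x_2\|\le\|x_1\|+\kappa_0\|\mathbf f\|$. Hence

$$\|\mathbf x\|^2\le3\kappa_0\|\mathbf x\|\|\mathbf f\|+2\kappa_0^2\|\mathbf f\|^2,$$

and so $\|\mathbf x\|\le4\kappa_0\|\mathbf f\|$. □

The tolerances may be crude: $\alpha=\delta_H=\delta_S=1/2$ gives $\tau_1=\sqrt3/2$. An incomplete factorization of $\alpha I+\mathcal S$ has $\delta_S\le1/2$ whenever its remainder has norm at most $\alpha/3$. A dropping rule relative to the entries of $\mathcal S$, which grow like $1/\nu$, provides no such guarantee.

### 5.3. An incomplete Cholesky example.

The inner solves of section 4 were chosen adversarially. Stagnation also occurs with a standard symmetric solve and an exact skew-symmetric solve. Consider incomplete Cholesky factorization in the natural order, discarding each off-diagonal entry of the factor whose modulus is below a drop tolerance.

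THEOREM 5.3. *Fix a drop tolerance in $(0,1/2)$. For all sufficiently small $\alpha$ and every $k$, there is a problem* (1.1) *of order $10k+12$, with $C=O$ and $A$ positive real with unit diagonal, such that:*

(i) *the incomplete Cholesky factorization of $\alpha I+\mathcal H$ satisfies* (2.2) *with $\delta_H=4\sqrt\alpha$;*

(ii) *with this factorization and an exact skew-symmetric solve, $\|\mathbf r_k\|=\|\mathbf f\|$.*

*Proof.* Let

$$H=\begin{bmatrix}1&32\alpha^2-1&\sqrt8\,\alpha\\32\alpha^2-1&1&\sqrt8\,\alpha\\\sqrt8\,\alpha&\sqrt8\,\alpha&1\end{bmatrix}\oplus\begin{bmatrix}1&1-\alpha\\1-\alpha&1\end{bmatrix}.$$

The plane $V$ with orthonormal basis $(e_1+e_2)/\sqrt2$, $e_3$ is invariant, and $H$ acts on it as $\left[\begin{smallmatrix}32\alpha^2&4\alpha\\4\alpha&1\end{smallmatrix}\right]$. The eigenvalues on $V$ are asymptotic to $16\alpha^2$ and $1$, so those of $R$ on $V$ tend to $\pm1$. The other eigenvalues of $H$ are $2-32\alpha^2$, $2-\alpha$, and $\alpha$.

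In the factorization of $D=\alpha I+H$, the entries in positions $(2,1)$ and $(5,4)$ tend to one in modulus and are kept. Those in positions $(3,1)$ and $(3,2)$ are $O(\alpha)$ and $O(\sqrt\alpha)$ and are dropped. The product $\tilde D$ of the incomplete factors is therefore $D$ with the four entries $\sqrt8\,\alpha$ deleted. It agrees with $D$ on $V^\perp$ and equals $\operatorname{diag}(\alpha+32\alpha^2,1+\alpha)$ on $V$. The eigenvalues of $\tilde D^{-1}D$ are $1$ and

$$1\pm\frac{4\alpha}{\sqrt{(\alpha+32\alpha^2)(1+\alpha)}},$$

which proves (i).

On $V$, the matrix $D^{-1}\tilde D$ tends to $Y=\left[\begin{smallmatrix}1&-4\\0&1\end{smallmatrix}\right]$ as $\alpha\to0$. The field of values of $Y$ is the disk $|z-1|\le2$, and $\|Y\|^2\le18$. Given $z=e^{i\theta}/18$, choose a unit vector $y\in V$ with $y^*Yy=e^{-i\theta}$, and put $u=zD^{-1}\tilde Dy$. Uniformly in $\theta$,

$$\|R^{-1}(y-u)\|^2\le1-\tfrac2{18}+\tfrac1{18}+o(1)<1.$$

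Lemma 4.2 gives $S$ with $Wy=u$, that is, $\tilde D^{-1}DWy=zy$. Assemble these blocks for $k+1$ equally spaced values of $\theta$, as in Lemma 4.1. The real matrix $A_0$ has $2k+2$ copies of $H$ as its symmetric part, and (ii) follows. □

The diagonal scaling of [5] leaves this example unchanged. With an exact symmetric solve, the same problems are solved in $O(\alpha^{-1}\log(1/(\alpha\varepsilon)))$ steps, whatever their order. To see this, halve $\mathcal A$ and $\alpha$ and apply Theorem 3.2 with $\kappa=4/\alpha^2$.

## 6. Conclusions and future work.

For fixed linear inner solves, shifts in $[\kappa^{-1/2},1/2]$, and $\tau_1\le\bar\tau<1$, formula (1.2) gives the worst-case number of GMRES steps for $\varepsilon\le1/\kappa$ up to a constant factor. The shifted skew-symmetric system can be solved crudely without introducing any dependence on its norm, at the price of a larger power of $\kappa$. For small shifts, the symmetric system must be solved with energy-norm error $O(\sqrt\alpha)$ to exclude stagnation.

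Several questions remain. The stagnation threshold has been located only in the limit of small shifts. For fixed $\alpha\le1/2$ and large $\kappa$, we know only that it lies between $\tau_1=1$ and $\tau_0=1$. Our examples have a nonsymmetric block $A$ and a decoupled constraint, so better bounds may hold for symmetric $A$ with $C=O$, or for particular discretizations. Finally, Corollary 5.2 answers the viscosity question of [5] only for $C=O$ and only in terms of outer iterations. It does not show that the tolerance $\delta_S$ can be met at a cost independent of $\nu$.
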